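# Dual-Bounded Generating Problems: The Number and the Generation of Maximal Infeasible Vectors for a Monotone System of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

For a feasible monotone system of $r$ linear inequalities in $n$ bounded integer variables, Boros, Elbassioni, Gurvich, Khachiyan and Makino proved that the maximal infeasible vectors outnumber the minimal feasible ones by a factor of at most $rn$. Their examples left a polylogarithmic gap. We close this gap and determine the correction terms: for $2\le r\le 2^{n-2}$, the largest possible factor is
$$r\left(n-(1+o(1))\left(\log_2 r+\sqrt{2n}\right)\right).$$
We also show that the factor never exceeds $\binom{n}{\lfloor n/2\rfloor}$, whatever the number of inequalities and the size of the box.

We then consider generating the $N$ maximal infeasible vectors. For fixed $r\ge2$, deterministic algorithms that use only feasibility tests and the order of the coefficients need $\Omega(N^r)$ tests in the worst case. For explicitly given rational systems we reduce the exponent of $N$ to $r/2$, which gives polynomial delay, in exponential space, for $r=2$. The problem is not fixed-parameter tractable in $r$ unless FPT = W[1].

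## 1 Introduction

Let $A$ be a real $r\times n$ matrix with rows $a^1,\dots,a^r$, let $b\in\mathbb R^r$, and let $c$ be a finite non-negative integer vector. We study the system
$$Ax\ge b,\qquad x\in\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}.\tag{1}$$
Throughout, (1) is *monotone*: raising coordinates of a feasible vector within $\mathcal C$ preserves feasibility. We also assume that $c$ is feasible. All logarithms are binary.

Let $\mathcal F$ be the set of minimal feasible vectors. For $\mathcal X\subseteq\mathcal C$, let $\mathcal I(\mathcal X)$ be the set of maximal vectors among those $y\in\mathcal C$ for which no $x\in\mathcal X$ satisfies $x\le y$. Thus $\mathcal I=\mathcal I(\mathcal F)$ is the set of maximal infeasible vectors. Boros, Elbassioni, Gurvich, Khachiyan and Makino [2] proved that
$$|\mathcal I(\mathcal X)\cap\mathcal I|\le rn|\mathcal X|\quad\text{for every non-empty }\mathcal X\subseteq\mathcal F.\tag{2}$$
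This inequality is the basis of their incremental quasi-polynomial algorithm for generating $\mathcal F$, a problem that Lawler, Lenstra and Rinnooy Kan [11] had conjectured to be intractable.

For one inequality in binary variables, bounds of this type go back to the dualization of regular Boolean functions [6, 15]. Systems in binary variables were treated in [3], and several classes of nonlinear inequalities in [7].

Denote by $R(r,n)$ the supremum of $|\mathcal I|/|\mathcal F|$ over all systems (1). Then $R(1,n)=n$. For larger $r$, the examples in [2] have $n=2\log r$ and ratio $rn/(2\log^2 r)$. We are not aware of a later improvement of either bound. Our main result is a construction that closes the gap, together with an upper bound that also matches its correction terms.

**Theorem 1** *Let $2\le r\le 2^{n-2}$ and $d=n-\log r$. There is a system (1) in binary variables, with a non-negative integer matrix, such that*
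$$|\mathcal I|\ \ge\ r\left(d-\sqrt{2d}-O\!\left(d^{1/4}+\sqrt{\log r\,\log\log (2r)}\right)\right)|\mathcal F|.$$
*The implied constant is absolute.*

**Theorem 2** *Let $2\le r\le 2^{n-2}$ and $d=n-\log r$. For every monotone system (1) and every non-empty $\mathcal X\subseteq\mathcal F$,*
$$|\mathcal I(\mathcal X)\cap\mathcal I|\ \le\ r\left(d-\sqrt{2d}+\log d+10\right)|\mathcal X|.$$

The error terms in both theorems are $o(\log r+\sqrt n)$, and $0\le\sqrt{2n}-\sqrt{2d}\le\sqrt{2/n}\,\log r$. Hence, as $n\to\infty$ and uniformly for $2\le r\le2^{n-2}$,
$$rn-R(r,n)=(1+o(1))\,r\left(\log r+\sqrt{2n}\right).\tag{3}$$
So the order of magnitude in (2) is correct whenever $r\le(2-\varepsilon)^n$ for a fixed $\varepsilon>0$. Even the leading constant is correct when $\log r=o(n)$.

## 2 A Bound Independent of the Number of Inequalities

In a large box, a system can have far more than $2^n$ irredundant inequalities. Nor does the dimension alone give a linear bound for arbitrary antichains. If $\mathcal X$ consists of $\lfloor n/2\rfloor$ equally long staircases in coordinate planes on disjoint pairs of variables, then for fixed $n$ the size of $\mathcal I(\mathcal X)$ is of order $|\mathcal X|^{\lfloor n/2\rfloor}$. For linear systems, however, the ratio is bounded independently of $r$.

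Call coordinate $j$ of $y\in\mathcal C$ *saturated* if $y_j=c_j$, and let $T(y)$ be the set of unsaturated coordinates.

**Theorem 3** *For every monotone system (1) and every non-empty $\mathcal X\subseteq\mathcal F$,*
$$\sum_{y\in\mathcal I(\mathcal X)\cap\mathcal I}\binom{n}{|T(y)|}^{-1}\le|\mathcal X|.\tag{4}$$
*In particular, $|\mathcal I|\le\binom{n}{\lfloor n/2\rfloor}|\mathcal F|$.*

The theorem applies to any convex set whose intersection with $\mathcal C$ is non-empty and upward closed, since the convex hull of this intersection is a polytope. Taking $d$ in Theorem 1 to be a sufficiently large multiple of $\sqrt{n\log n}$, we obtain
$$2^{\,n-O(\sqrt{n\log n})}\le\sup_r R(r,n)\le\binom{n}{\lfloor n/2\rfloor}.\tag{5}$$

The closest earlier result we know comes from commutative algebra. Integrally closed ideals are $\mathfrak m$-full, and so the socle dimension of the quotient is at most the number of generators of the ideal (Goto [8], Watanabe [16]). For monomial ideals this corresponds to the terms of (4) with $|T(y)|=n$.

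## 3 Generation for a Fixed Number of Inequalities

Let $N=|\mathcal I|$, and for rational data let $L$ be the binary size of $(A,b,c)$. Generating $\mathcal I$ is NP-hard in general [2], while for $r=1$ it can be done with polynomial delay [11]. For fixed $r$, Theorem 6 of [2] gives an incremental polynomial algorithm, which examines up to $(nk)^r$ candidates once $k$ vectors are known. This exponent can be halved.

**Theorem 4** *For rational monotone systems with $r\ge2$, the set $\mathcal I$ can be generated so that, for every $k$, the $(k+1)$-st output or termination occurs within time $(k+1)^{r/2}L^{O(r)}$. For $r=2$, it can be generated with polynomial delay, using exponential space.*

The algorithm of [2] needs little information about the system. Call an algorithm a *testing algorithm* if it is given only $r$, $n$, $c$ and a permutation sorting each row, and may ask whether a chosen vector satisfies a chosen inequality. For such algorithms the exponent $r$ cannot be lowered.

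**Theorem 5** *For all $r,m\ge1$ there is a non-negative system of $r$ inequalities in $4rm$ binary variables, with $N<16r2^m$, on which every correct deterministic testing algorithm for generating $\mathcal I$ makes at least $2^{rm}>(N/(16r))^r$ tests.*

Conversely, for binary variables the joint generation method of [2] makes $O(rn)$ tests per element of $\mathcal F\cup\mathcal I$, and $|\mathcal F|\le(nN)^r$ for $N\ge1$ by [2, Theorem 5]. Thus $r$ is the exact exponent for the number of tests.

For unrestricted algorithms we have conditional bounds.

**Theorem 6** *Consider algorithms that generate $\mathcal I$ for all systems (1) with binary variables, integer data and $A\ge0$.*

*(i) Total time $f(r)((N+1)L)^{O(1)}$, with $f$ computable, implies FPT = W[1].*

*(ii) Total time $(N+1)^{O(r^{1-\varepsilon})}L^{O(r^C)}$, with constants $0<\varepsilon<1\le C$, implies that 3-SAT with $q$ clauses is solvable in time $2^{O(q^{1-\gamma})}$ for some $\gamma>0$.*

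Kobayashi, Kurita and Wasa [9] and Mary [13] recently gave lower bounds for hypergraph dualization, where the number of inequalities is unbounded. Their bounds assume the Exponential Time Hypothesis or its strong form. A refutation of that hypothesis has since been announced, and we do not use it. See [10] for the status of FPT $\ne$ W[1] and of fixed-power hypotheses such as the one in (ii).

Theorems 1, 2, 3 and 4 are proved in Sections 4, 5, 6 and 7, and Theorems 5 and 6 in Section 8.

## 4 Systems with Many Maximal Infeasible Vectors

All our constructions use the standard encoding of a lexicographic comparison by one inequality. Let $B_1,\dots,B_s$ be disjoint blocks of binary variables. Let $\phi_t$ be an integer affine function of the variables in $B_1\cup\dots\cup B_t$, with non-negative coefficients apart from the constant term. Choose an integer $M$ exceeding all values of all $|\phi_t|$. We call
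$$\Phi=\sum_{t=1}^s M^{s-t}\phi_t$$
the *lexicographic sum* of $\phi_1,\dots,\phi_s$.

**Lemma 1** *The value $\Phi(x)$ is zero if all $\phi_t(x)$ are zero. Otherwise it has the sign of the first non-zero $\phi_t(x)$.*

*If $\phi_1=\dots=\phi_t=0$ has $z_t$ solutions on $B_1\cup\dots\cup B_t$, with $z_0=1$, then $\Phi<0$ has at most $\sum_t z_{t-1}2^{|B_t|}$ maximal binary solutions.*

**Proof.** The first claim follows from $(M-1)\sum_{j<k}M^j<M^k$. If $y$ is a maximal solution of $\Phi<0$ and $\phi_t(y)$ is the first non-zero value, then all variables outside $B_1\cup\dots\cup B_t$ equal $1$ in $y$. Counting the choices for the other variables gives the second claim. $\square$

We prove Theorem 1 by multiplying two constructions. The first is an antichain of almost $r$ vectors on little more than $\log r$ variables. It uses products of middle layers, a familiar device for making conversion between CNF and DNF expensive (cf. [14]). Put
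$$\lambda=\log r,\qquad \mu=\sqrt{\lambda\log(\lambda+1)},\qquad \beta=\lceil\max\{6,\,2\log d,\,\mu\}\rceil .$$

**Lemma 2** *There is an antichain $\mathcal Z\subseteq\{0,1\}^{n'}$ with*
$$\lambda\le n'\le\lambda+4\beta,\qquad (1-1/d)\,r\le|\mathcal Z|\le r,$$
*such that the set of vectors lying below no member of $\mathcal Z$ has at most $2^{3\beta}$ minimal elements.*

**Proof.** Let $Q=\binom{\beta}{\lfloor\beta/2\rfloor}$. Then $\log Q\ge\beta-\log(\beta+1)\ge\beta/2$, and hence $Q\ge d$. Let $t\ge0$ be the least integer with $r\le Q^{t+2}$, and let $q=\lfloor r/Q^t\rfloor\le Q^2$.

Take $t$ groups of $\beta$ variables, each with its middle layer. Take one more group of $2\beta$ variables with any antichain of size $q$. Let $\mathcal Z$ be the product of these antichains, so that $|\mathcal Z|=qQ^t$ and $n'=(t+2)\beta\ge\lambda$. If $t=0$, then $|\mathcal Z|=r$. Otherwise $r>Q^{t+1}$, and $r\ge|\mathcal Z|\ge r-Q^t\ge(1-1/d)r$.

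In both cases $t\log Q\le\lambda$, so $t\le2\lambda/\beta$. Since $\lambda\ge1$, we have $\mu\le\lambda\le\mu^2$. The function $\log(u+1)/u$ is decreasing, and therefore
$$t\beta\le t\log Q+t\log(\beta+1)\le\lambda+\frac{2\lambda\log(\mu+1)}{\mu}\le\lambda+2\mu .$$
This gives $n'\le\lambda+4\beta$.

Finally, a minimal vector lying below no member of the product is supported in a single group. As $t\le2\lambda/\beta\le2\beta$, there are at most $(t+1)4^\beta\le2^{3\beta}$ such vectors. $\square$

**Proof of Theorem 1.** Let $p=\lceil d^{1/4}\rceil$, $k=\lceil\sqrt{2d}\,\rceil$ and $D=n-n'-6\beta-p$. Then $d-10\beta-p\le D\le d$. It suffices to achieve
$$|\mathcal I|/|\mathcal F|\ge r\left(d-\sqrt{2d}-4d^{1/4}-10\beta-3\right).\tag{6}$$
If $D\le k$, the right-hand side is negative, so assume $D>k$.

Divide $n-n'$ variables $x$ into the following blocks, in this order:

- $3\beta$ blocks of size $2$;
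- one block of size $p$;
- one block of size $k$;
- one block of size $D-k$.

For each block $B$ except the last, put $\phi=\sum_{j\in B}x_j-|B|+1$. This function vanishes when $B$ contains exactly one zero, and is positive only when $B$ contains none. For the last block, put $\phi=\sum_{j\in B}x_j-|B|$. Let $\Phi$ be the lexicographic sum. Its minimum is $\Phi(0)<0$.

With $n'$ further variables $x'$, form the system
$$\Phi(x)+|\Phi(0)|\sum_{j:\,z_j=0}x'_j\ \ge\ 0\qquad(z\in\mathcal Z),$$
repeating rows if necessary to have exactly $r$. A vector $(x,x')$ is infeasible if and only if $\Phi(x)<0$ and $x'$ lies below a member of $\mathcal Z$.

*Maximal infeasible vectors.* Let $x$ have one zero in each of the first $3\beta+1$ blocks. Let it have exactly two zeros in the last two blocks together, at least one of them in the block of size $k$. Then $\Phi(x)<0$. Raising any zero either makes every $\phi$ vanish or makes the first non-zero $\phi$ positive. Hence $(x,z)\in\mathcal I$ for every $z\in\mathcal Z$, and
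$$|\mathcal I|\ge|\mathcal Z|\,2^{3\beta}p\left(\binom k2+k(D-k)\right)=|\mathcal Z|\,2^{3\beta}pk\left(D-\frac{k+1}2\right).$$

*Minimal feasible vectors.* The equation $\Phi=0$ has $2^{3\beta}pk$ solutions. In any other minimal solution of $\Phi\ge0$, some block before the last consists of ones, each earlier block has exactly one zero, and all later blocks are zero. There are at most $(2^{3\beta}-1)+2^{3\beta}+2^{3\beta}p$ such solutions.

Every member of $\mathcal F$ is either $(x,0)$, with $x$ a minimal solution of $\Phi\ge0$, or $(0,x')$, with $x'$ one of the minimal vectors counted in Lemma 2. Thus
$$|\mathcal F|\le2^{3\beta}(pk+p+3).$$

It follows that $|\mathcal I|/|\mathcal F|\ge|\mathcal Z|\,G$, where
$$G=\frac{k\,(D-(k+1)/2)}{k+1+3/p}\ \ge\ D-\frac{k+1}2-\frac{d(1+3/p)}k\ \ge\ D-\sqrt{2d}-3d^{1/4}-1 .$$
Since $0\le G\le d$, we have $|\mathcal Z|\,G\ge r(G-1)$, and (6) follows. $\square$

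## 5 Proof of Theorem 2

As observed in [2], we may assume $A\ge0$. Indeed, replace each term $a_{ij}x_j$ with $a_{ij}<0$ by the constant $a_{ij}c_j$. Each new inequality implies the old one, and by monotonicity it holds for every feasible vector. We keep this assumption in Sections 5–7.

Put $\mathcal Y=\mathcal I(\mathcal X)\cap\mathcal I$, and let $\mathbf e^j$ be the $j$-th unit vector. For $y\in\mathcal Y$, let $\rho(y)$ be the least index of a violated row. The set $T(y)$ is non-empty, and for every $j\in T(y)$ some $x\in\mathcal X$ satisfies $x\le y+\mathbf e^j$.

The following exchange argument is from [2, Lemma 1]. There it is applied to one unsaturated coordinate of $y$; we need it for all of them.

**Lemma 3** *Let $y\in\mathcal Y$ violate row $i$. Let $j\in T(y)$ and $x\in\mathcal X$ satisfy $x\le y+\mathbf e^j$. Then $x_j=y_j+1$, and $x_k=y_k$ for every $k\ne j$ with $a_{ik}\ge a_{ij}$.*

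**Proof.** Otherwise $x\le y$, or $x\le y+\mathbf e^j-\mathbf e^k$ for such a $k$. In both cases $a^ix\le a^iy<b_i$, although $x$ is feasible. $\square$

### 5.1 The tree of one inequality

Fix a row $i$, and number the coordinates so that $a_{i1}\ge\dots\ge a_{in}$. The prefixes of the vectors of $\mathcal X$ form a rooted tree with $|\mathcal X|$ leaves. We order siblings by their last entries. A non-root node is *full* if its last entry is saturated. The *rank* of a node is its number of saturated entries.

Let $\rho(y)=i$. By Lemma 3,
$$(y_1,\dots,y_{j-1},y_j+1)\ \text{ is a node for every }j\in T(y).\tag{7}$$
Let $\nu(y)$ be the node (7) for $j=\max T(y)$, and call it *marked*. All later coordinates of $y$ are saturated, so $\nu(y)$ determines $y$. It therefore suffices to count marked nodes.

**Lemma 4** *Let $u$ be a non-root node.*

*(a) If $u$ is not full and has a marked proper descendant, then $u$ has a larger sibling.*

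*(b) If $u$ has a smaller sibling and a full marked proper descendant, then at least two leaves lie below $u$.*

**Proof.** Let the descendant be $\nu(y)$, of length $l$. Then $u=(y_1,\dots,y_j)$ for some $j<l$. In case (a) we have $j\in T(y)$, and (7) gives the sibling.

In case (b), suppose first that some $j'\in T(y)$ satisfies $j<j'<l$. Then $(y_1,\dots,y_{j'})$ and the node (7) for $j'$ are distinct descendants of $u$ of the same length, as required. Otherwise all coordinates of $y+\mathbf e^l$ after the $j$-th are saturated. A leaf $x$ below the smaller sibling then satisfies $x\le y-\mathbf e^j+\mathbf e^l$. This gives $a^ix\le a^iy<b_i$, a contradiction. $\square$

**Lemma 5** *At most $2|\mathcal X|$ marked nodes are not full.*

**Proof.** Marked nodes without marked proper descendants have disjoint sets of leaves below them, so there are at most $|\mathcal X|$ of them. Every other marked node that is not full has a larger sibling by Lemma 4(a). In an ordered tree with $|\mathcal X|$ leaves, exactly $|\mathcal X|-1$ nodes have a larger sibling. $\square$

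The next lemma is the source of the square-root term.

**Lemma 6** *Let $|\mathcal X|\ge2$, let $s\ge5$ be an integer, and put $\theta=s-\lfloor\sqrt{2s}\rfloor+3$. At most $\theta|\mathcal X|$ full marked nodes have rank at most $s$.*

**Proof.** Call these nodes *counted*. For a node $v$, let $h(v)=\max\{0,s-\operatorname{rank}(v)\}$. Let $\Delta(v)$ be the number of counted proper descendants of $v$, minus $\theta$ times the number of leaves in its subtree. If that subtree has one leaf, then $\Delta(v)\le h(v)-\theta$.

Write $t_+=\max\{t,0\}$, and define
$$\Psi(h)=h+1-2\theta+\sum_{t=0}^h(t-\theta)_+\qquad(0\le h\le s).$$
With $k=s-\theta\ge0$, we have
$$\Psi(h)\le\Psi(s)=\tfrac12(k^2+5k+2)-s\le\tfrac12(k+3)^2-s\le0 .$$
We show by induction from the leaves that
$$\Delta(v)\le\Psi(h(v))\quad\text{whenever the subtree of }v\text{ has at least two leaves.}\tag{8}$$
At the root this proves the lemma.

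Put $h=h(v)$. If $h=0$, then $\Delta(v)\le-2\theta\le\Psi(0)$, so let $h\ge1$. A child $u$ contributes $\Delta(u)$ to $\Delta(v)$, plus $1$ if $u$ is counted. A full child has $h(u)=h-1$. Any other child has $h(u)=h$ and is not counted. Hence, if $v$ has only one child,
$$\Delta(v)\le\max\{\Psi(h),\,1+\Psi(h-1)\}=\Psi(h).$$

Now let the children be $u_1<\dots<u_q$ with $q\ge2$. Only $u_q$ can be full. The child $u_1$ contributes at most $\max\{h-\theta,\Psi(h)\}$. Each of $u_2,\dots,u_{q-1}$ contributes at most $0$: by induction if its subtree has at least two leaves, and by Lemma 4(b) otherwise.

If $u_q$ is full and its subtree has at least two leaves, then
$$\Delta(v)\le(h-\theta)_++1+\Psi(h-1)=\Psi(h).$$
In the remaining cases $u_q$ has no counted proper descendant, by Lemma 4(a) or 4(b). It then contributes at most $1-\theta\le0$, and
$$\Delta(v)\le\max\{h+1-2\theta,\,\Psi(h)\}=\Psi(h).$$
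This proves (8). $\square$

### 5.2 Combining the inequalities

If $|\mathcal X|=1$, then $|\mathcal Y|\le n=d+\log r\le r(d/2+1)$. This suffices, because $d-\sqrt{2d}\ge d/2-1$. Now let $|\mathcal X|\ge2$, and put $s=\lceil d+\log d\rceil+2$. Since $d\ge2$, we have $5\le s\le4d$.

Consider the vectors $y\in\mathcal Y$ whose node $\nu(y)$, in the tree of row $\rho(y)$, is full and has rank greater than $s$. Assign each of them to a leaf $x\in\mathcal X$ in the subtree of $\nu(y)$. Such an $x$ has $t>s$ saturated coordinates. The vector $y$ is obtained from $x$ by lowering one of these by $1$ and saturating a subset of the other $n-t$ coordinates. This description does not involve the row. So, over all rows together, the number of vectors assigned to $x$ is at most
$$t2^{n-t}\le s2^{n-s}\le\frac{sr}{4d}\le r .$$

Lemmas 5 and 6 count all other members of $\mathcal Y$, row by row. Thus $|\mathcal Y|\le r(\theta+3)|\mathcal X|$. Finally,
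$$\theta\le s-\sqrt{2s}+4\le d-\sqrt{2d}+\log d+7,$$
and Theorem 2 follows. $\square$

## 6 Proof of Theorem 3

We keep the notation $\mathcal Y$ and $\rho$, but now order the coordinates arbitrarily. Let
$$\mathcal Y_k=\{y\in\mathcal Y\mid T(y)=\{1,\dots,k\}\}.$$
We claim that
$$\sum_{k=1}^n|\mathcal Y_k|\le|\mathcal X|.\tag{9}$$
In a uniformly random order, $T(y)$ is an initial segment with probability $\binom n{|T(y)|}^{-1}$. Averaging (9), as in Lubell's proof of Sperner's theorem [12], therefore gives (4).

Write $x[k]=(x_1,\dots,x_k)$, and let $\mathcal M_k$ be the set of minimal elements of $\{x[k]\mid x\in\mathcal X\}$. Then $\mathcal M_n=\mathcal X$. Since $\mathcal Y$ is an antichain, $|\mathcal Y_1|\le1=|\mathcal M_1|$. So (9) follows once we show that
$$|\mathcal Y_k|\le|\mathcal M_k|-|\mathcal M_{k-1}|\qquad(2\le k\le n).\tag{10}$$

Let $\mathcal P=\{u[k-1]\mid u\in\mathcal M_k\}$. If $x\in\mathcal X$ and $x[k-1]\in\mathcal M_{k-1}$, then any $u\in\mathcal M_k$ with $u\le x[k]$ has $u[k-1]=x[k-1]$. Hence $\mathcal M_{k-1}\subseteq\mathcal P$, and it suffices to find an injection $\pi:\mathcal Y_k\to\mathcal P\setminus\mathcal M_{k-1}$.

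For each row $i$, fix an index $j_i$ minimizing $a_{ij}$ over $1\le j\le k-1$. For $y\in\mathcal Y_k$, define
$$\pi(y)=(y+\mathbf e^j)[k-1],\qquad j=j_{\rho(y)} .$$
Some $x\in\mathcal X$ satisfies $x\le y+\mathbf e^j$. Since $y$ is saturated beyond coordinate $k$, we can choose $x$ with $x[k]\in\mathcal M_k$. Lemma 3 gives $x[k-1]=\pi(y)$, so $\pi(y)\in\mathcal P$. Also, some $x'\in\mathcal X$ satisfies $x'\le y+\mathbf e^k$. Then $x'[k-1]\le y[k-1]$, which lies strictly below $\pi(y)$. Thus $\pi(y)\notin\mathcal M_{k-1}$.

Suppose that $\pi(y)=\pi(y')$, with corresponding indices $j$ and $j'$, and assume $y_k\ge y'_k$. The vector $w=y+\mathbf e^j-\mathbf e^{j'}$ agrees with $y'$ outside coordinate $k$, so $w\in\mathcal C$ and $w\ge y'$. By the choice of $j$, it violates row $\rho(y)$. The maximality of $y'$ gives $w=y'$, and so $y_k=y'_k$ and $\rho(y')\le\rho(y)$. We may now interchange $y$ and $y'$, which gives $\rho(y)=\rho(y')$. Hence $j=j'$ and $y=y'$. This proves (10). $\square$

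## 7 Generating Maximal Infeasible Vectors

We now prove Theorem 4. The algorithm replaces the region below each known vector by $r$ lexicographic intervals. The search for a new vector then becomes a join of $r$ tables.

### 7.1 Covering by intervals

For each row $i$, fix an order of the coordinates by non-increasing $a_{ij}$. For $y\in\mathcal I$, let $l$ be its last unsaturated coordinate in this order, and put
$$Q_i(y)=\{x\in\mathcal C\mid x_j=y_j\text{ for all }j\text{ preceding }l,\text{ and }x_l\le y_l\}.$$
This set is an interval in the corresponding lexicographic order of $\mathcal C$, and all its members satisfy $x\le y$.

**Lemma 7** *Given an infeasible $x\in\mathcal C$, one can find in polynomial time a vector $y\in\mathcal I$ such that $x\in Q_i(y)$ for some $i$.*

**Proof.** For each row $i$ violated by $x$, raise the coordinates of $x$ from last to first, each as far as possible while the row remains violated. Stop at the first coordinate that cannot be saturated; there is one because $c$ is feasible. Call the result $y^i$.

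The cheapest unit increments were used first, so $y^i$ has the largest coordinate sum among the vectors above $x$ that violate row $i$. Choose $i$ for which this sum is largest. Then $y^i$ has the largest sum among all infeasible vectors above $x$. Hence $y^i\in\mathcal I$, and $x\in Q_i(y^i)$ by construction. $\square$

Write all coordinates in binary with the same number of bits, using $W\le L^2$ bits in total. A *position* is a specified bit of a specified coordinate. Let $\langle x\rangle_i$ list the coordinates of $x$ in the order of row $i$, most significant bits first. The *$i$-cylinder* of a string $u$ is the set of $x\in\mathcal C$ for which $u$ is a prefix of $\langle x\rangle_i$.

For each $i$ we maintain a sorted set $E_i$ of strings. Their $i$-cylinders are non-empty and partition $\mathcal C\setminus\bigcup_yQ_i(y)$, where $y$ ranges over the outputs so far. Initially $E_i$ contains only the empty string.

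After an output $y$, delete every string whose cylinder meets $Q_i(y)$. If the cylinder of a deleted string $u$ is not contained in $Q_i(y)$, insert those of $u0,u1$ whose cylinders are non-empty, and treat them in the same way. A cylinder that is split contains an endpoint of $Q_i(y)$, so at most two strings of each length are split. After $k$ outputs, at most
$$K=1+4Wk$$
strings have therefore been created for each $i$.

Call $x$ *open* if it lies in none of the intervals $Q_i(y)$ for the outputs so far. Then $\langle x\rangle_i$ has a unique prefix in $E_i$ for every $i$. The vector of lengths of these prefixes is the *depth* of $x$. While $x$ remains open, its depth never decreases in any component, and it increases whenever one of these prefixes is deleted.

### 7.2 The algorithm

For each $\delta\in\{0,\dots,W\}^r$, in lexicographic order, perform the following stage.

**Step 1.** Let $R_i$ be the set of strings of length $\delta_i$ in $E_i$. Regard them as assignments to the set $P_i$ of the first $\delta_i$ positions for row $i$. Let $S$ be the set of positions belonging to at least two of $P_1,\dots,P_r$. Compute the set $J$ of assignments to $S$ that agree with some string of each $R_i$. During the rest of the stage, strings deleted from $E_i$ are also deleted from $R_i$, and none are added to $R_i$.

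**Step 2.** For every $z\in J$ and every row $p$, repeat the following. Find a vector $x\in\mathcal C$ minimizing $a^px$ among those that agree with $z$ and have a prefix in every $R_i$. If there is none, or if $a^px\ge b_p$, go to the next pair $(z,p)$. Otherwise output the vector $y$ given by Lemma 7 and update all $E_i$.

*Correctness.* The vector $x$ in Step 2 is open, so each output is new.

We claim that after stage $\delta$, every open infeasible vector has depth lexicographically greater than $\delta$. By induction, a counterexample $x$ had depth at least $\delta$ at the start of the stage. Its depth was therefore $\delta$ throughout, and its prefixes stayed in the sets $R_i$. Let $z$ be its restriction to $S$, and let $p$ be a row it violates. Then $z\in J$, and Step 2 could not have left the pair $(z,p)$. This proves the claim.

After the last stage no infeasible vector is open. Each member of $\mathcal I$ thus lies below an output, and by maximality equals it.

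*Cost of Step 1.* We use Shearer's inequality [5], in the way that is standard for relational joins [1]. It states that if $J\subseteq\{0,1\}^S$, and every element of $S$ lies in at least two of the sets $S_1,\dots,S_r\subseteq S$, then $|J|^2$ is at most the product of the sizes of the projections of $J$ to the sets $S_i$.

Build $J$ one position at a time, keeping the partial assignments that agree with some string of every $R_i$. By the inequality, every intermediate set has at most $K^{r/2}$ elements. Since $r\ge2$, Step 1 takes time $K^{r/2}\operatorname{poly}(L)$.

*Cost of Step 2.* Define the $p$-weight of a string as $a^p$ times the vector obtained by padding it with zeros. Group the strings of $R_i$ by their restrictions to $P_i\cap S$, and keep each group in a balanced search tree for each $p$-weight.

Given $(z,p)$, take a string of least $p$-weight from the group of each $R_i$ that agrees with $z$. These strings overlap only in $S$, so they are consistent. Combine them and set all other bits to zero. The resulting vector lies in $\mathcal C$, since it is the coordinatewise maximum of the least elements of their cylinders. It minimizes $a^px$, because $A\ge0$ and the sets $P_i\setminus S$ are disjoint. So each minimization takes polynomial time.

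Each repetition in Step 2 either produces an output or finishes a pair. Updates cost polynomial time per string created or deleted. The time until the $(k+1)$-st output or termination is therefore at most
$$(W+1)^rK^{r/2}\operatorname{poly}(L)=(k+1)^{r/2}L^{O(r)} .$$
For $r=2$ this is linear in $k+1$. Storing the outputs in a queue and releasing them at regular intervals then gives polynomial delay (see [4, Corollary 13]). $\square$

## 8 Lower Bounds for Generation

### 8.1 Testing algorithms

**Proof of Theorem 5.** Take $r$ groups of $m$ disjoint blocks, each with four variables, and let $n=4rm$. On each block use
$$\phi=4x_1+3x_2+2x_3+x_4-5,$$
which vanishes exactly at $(1,0,0,1)$ and $(0,1,1,0)$. Let $\Phi_i$ be the lexicographic sum for group $i$, with $M=6$, and let $\Lambda=\sum_i6^{m(i-1)}\Phi_i$. The coefficients of the variables in $\Lambda$ are distinct positive integers. Consider the system
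$$\Phi_1\ge0,\ \dots,\ \Phi_{r-1}\ge0,\qquad\Lambda\ge0.\tag{11}$$
Since $\Phi_r<0$ implies $\Lambda<0$, a vector is feasible exactly when all $\Phi_i\ge0$. Lemma 1 gives $N<16r2^m$.

Let $w$ be any of the $2^{rm}$ vectors at which all $\Phi_i$ vanish. Replace the last inequality of (11) by
$$(n+1)\Lambda(x)+\sum_{j:\,w_j=0}x_j+\sum_{j:\,w_j=1}(1-x_j)\ \ge\ 1 .$$
The two sums add up to the Hamming distance from $x$ to $w$. So the new inequality has the same binary solutions as $\Lambda\ge0$, except that $w$ violates it. Its coefficients are positive and are ordered like those of $\Lambda$.

The two systems have different sets $\mathcal I$, and a testing algorithm can distinguish them only by testing $w$. On (11) it must therefore test all $2^{rm}$ such vectors. $\square$

### 8.2 Unrestricted algorithms

**Proof of Theorem 6.** Suppose we are given $r$ circuits of NAND gates, each reading at most $m$ variables from a common set. We want to decide whether some assignment satisfies all of them. For circuit $i$, form the following blocks and functions, in this order:

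- For each input $z$, use the block $\{z,\bar z\}$ and $\phi=z+\bar z-1$. These two binary variables are shared by all circuits that read $z$.
- For each gate, in topological order, with incoming wires $u,v$, use a new block $\{g,g'\}$ and $\phi=2g+g'+u+v-3$. The equation $\phi=0$ determines $g$ and $g'$, and gives $g=\operatorname{NAND}(u,v)$.
- For the output wire $o$, use a new block $\{t\}$ and $\phi=t+o-2$.

Let $\Phi_i$ be the lexicographic sum, and let $s$ be the total number of functions $\phi$ over all circuits. The set $Z$ on which all $\Phi_i$ vanish is non-empty exactly when the circuits have a common satisfying assignment. Choose an integer $H>\sum_{i<r}\max|\Phi_i|$, and form the system
$$\Phi_1\ge0,\ \dots,\ \Phi_{r-1}\ge0,\qquad H\Phi_r+\sum_{i<r}\Phi_i\ge1 .$$
It can be constructed in time polynomial in $s$. Its infeasible set is $Z\cup\bigcup_{i=1}^r\{\Phi_i<0\}$.

If $Z=\emptyset$, Lemma 1 gives $N\le N_0=4s2^m$. If $Z\ne\emptyset$, a maximal infeasible vector above a member of $Z$ has all $\Phi_i\ge0$, and so belongs to $Z$. Run the assumed algorithm for the time it is allowed when $N=N_0$. Then $Z\ne\emptyset$ if and only if the algorithm fails to stop or outputs a member of $Z$.

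(i) To detect a $k$-clique in a graph with $v$ vertices, name each of $k$ vertices by $\lceil\log v\rceil$ bits. Use $r=\binom k2$ circuits, each checking that one pair of names denotes adjacent vertices. Both $L$ and $N_0$ are polynomial in $v$ and $k$. Hence the W[1]-complete clique problem is fixed-parameter tractable.

(ii) Divide the $q$ clauses evenly among $r=\lceil q^{1/(2C)}\rceil$ circuits. Then $m\le3\lceil q/r\rceil$ and $L=\operatorname{poly}(q)$. The logarithm of the running time is
$$O\!\left(r^{1-\varepsilon}(q/r+\log q)+r^C\log q\right)=O\!\left(q^{1-\varepsilon/(2C)}\right).\qquad\square$$

## 9 Concluding Remarks

Formula (3) gives, asymptotically, the amount by which the factor $rn$ can be reduced for $2\le r\le2^{n-2}$. When $r$ is unrestricted, (5) determines the exponential growth rate of the largest ratio, but leaves a factor of $2^{O(\sqrt{n\log n})}$ open.

For generation, the exponent is settled for the number of tests made by deterministic testing algorithms. Theorem 6 concerns algorithms that work for all $r$, and it does not exclude polynomial delay for any particular fixed $r$. We do not know whether the maximal infeasible vectors of three explicitly given inequalities can be generated with polynomial delay.

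## References

[1] A. Atserias, M. Grohe and D. Marx, Size bounds and query plans for relational joins, *SIAM Journal on Computing* 42 (2013) 1737–1767.

[2] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan and K. Makino, Dual-bounded generating problems: All minimal integer solutions for a monotone system of linear inequalities, *SIAM Journal on Computing* 31 (2002) 1624–1643.

[3] E. Boros, V. Gurvich, L. Khachiyan and K. Makino, Dual-bounded generating problems: Partial and multiple transversals of a hypergraph, *SIAM Journal on Computing* 30 (2001) 2036–2050.

[4] F. Capelli and Y. Strozecki, On the complexity of enumeration, arXiv:1703.01928, 2017.

[5] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, Some intersection theorems for ordered sets and graphs, *Journal of Combinatorial Theory, Series A* 43 (1986) 23–37.

[6] Y. Crama, Dualization of regular Boolean functions, *Discrete Applied Mathematics* 16 (1987) 79–85.

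[7] K. Elbassioni, Dual bounded generation: Polynomial, second-order cone and positive semidefinite matrix inequalities, arXiv:2407.02201, 2024.

[8] S. Goto, Integral closedness of complete-intersection ideals, *Journal of Algebra* 108 (1987) 151–160.

[9] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-based quasipolynomial lower bound for Dualization, arXiv:2610.11473, 2026.

[10] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi, After ETH: Foundations of subexponential parameterized algorithms, arXiv:2612.03668, 2026.

[11] E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, *SIAM Journal on Computing* 9 (1980) 558–565.

[12] D. Lubell, A short proof of Sperner's lemma, *Journal of Combinatorial Theory* 1 (1966) 299.

[13] A. Mary, Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem, arXiv:2610.28012, 2026.

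[14] P. B. Miltersen, J. Radhakrishnan and I. Wegener, On converting CNF to DNF, *Theoretical Computer Science* 347 (2005) 325–335.

[15] U. N. Peled and B. Simeone, Polynomial-time algorithms for regular set-covering and threshold synthesis, *Discrete Applied Mathematics* 12 (1985) 57–69.

[16] J. Watanabe, $\mathfrak m$-full ideals, *Nagoya Mathematical Journal* 106 (1987) 101–111.
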